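\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\tilde P}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Constrained Colluding Eavesdroppers:\\ Secure Rates Beyond the Cut-Set Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two eavesdroppers who know the code observe a wiretap channel and collude by transmitting causally over it. Mirmohseni and Papadimitratos introduced this model and bounded the leakage by a cut-set expression. For every discrete memoryless channel of this kind, we prove a secure rate in which a compress-and-forward expression takes its place, subject to one further rate constraint. If the eavesdroppers' noises are independent and the cut-set secure rate is positive, the new rate is at least as large, and it is larger under a nondegeneracy condition. With a matching converse, we find the secrecy capacity of the orthogonal Gaussian model for all parameters. We also find it for the general Gaussian model in an explicit region, which contains all sufficiently large transmit powers. If the eavesdroppers can jam the receiver, we assume a shared key of $O(\log n)$ bits at blocklength $n$. Otherwise no key is used.
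\end{abstract}

\section{Introduction}
In the wiretap channel of Wyner \cite{Wyn75} and of Csisz\'ar and K\"orner \cite{CsiKor78}, the transmitter spends part of its rate on randomness that masks the message. How much it must spend depends on what the eavesdropper can learn about the channel input. Several eavesdroppers can learn more by cooperating, and a common model merges them into one receiver \cite{GoeNeg05,PinBarWin09}. Mirmohseni and Papadimitratos \cite{MirPap13} proposed instead that they communicate through the channel, and called the result the \emph{Wiretap Channel with Constrained Colluding Eavesdroppers} (WTC-CCE). Their main theorem subtracts a cut-set bound on the eavesdroppers' information from the legitimate rate. They give no converse.

Each eavesdropper is a relay for the other. Yuksel and Erkip \cite{YukErk07} evaluated secure rates against an orthogonal relay that follows a given protocol, such as compress-and-forward (CF) \cite{CovElg79}. In \cite{YukLiuErk11} the hostile relay either hears nothing or is given the source signal. CF is optimal for an out-of-band relay that does \emph{not} know the codebook \cite{SimErkSha11}, but an eavesdropper must be assumed to know it. For relays that do, the converses in \cite{WuBarOzg19,ElgGohNai22} improve on the cut-set bound; they concern decoding rather than secrecy. Strong soft covering \cite{Cuf15,GolCufPer16} protects one code against exponentially many attacks, and \cite{DeyJagLan19} treats a single jammer with a noisy observation. The difficulty in the WTC-CCE is that there are doubly exponentially many interactive strategies, each of which may be tailored to the code.

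\subsection{Our Contributions}
Theorem~\ref{thm:dm} gives a single-letter, strongly secure rate for the general discrete memoryless WTC-CCE. It is the minimum of two terms. The first is the legitimate rate less a CF expression. The second comes from protecting against all strategies at once. It is absent when the legitimate rate exceeds the perfect-collusion leakage, and also when the eavesdroppers have independent noises and separate links. For independent noises, Remark~\ref{rem:compare} shows that the theorem recovers any positive cut-set secure rate and, under a nondegeneracy condition, exceeds it.

Theorem~\ref{thm:orth} determines the secrecy capacity of the orthogonal Gaussian WTC-CCE, with unrestricted two-way interaction. Theorem~\ref{thm:gen} does so for the general Gaussian WTC-CCE, with in-band relaying and jamming, in an explicit region of parameters. Outside this region a gap remains. Whenever jamming is possible, our results assume a short shared key.

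The main new step is to show that a strategy can be replaced by a sample of its inputs and outputs whose description is much shorter than the number of codewords. A union bound over such descriptions then succeeds. Sampling to shrink a function class is the idea of Maurey's empirical method \cite{Pis81}, and our samples are arranged like a Zhang--Berger codebook \cite{ZhaBer87}. We also use the change of measure of \cite{GuEff09,TyaWat20}, list decoding with a hash \cite{Lan04}, and Poisson matching \cite{LiAna21}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:dm} and~\ref{sec:gauss} treat the discrete and Gaussian channels, and Section~\ref{sec:concl} states what remains open.

\section{Channel Model and Preliminaries}\label{sec:model}
Logarithms are natural, $\theta(x)=\frac12\log(1+x)$, and $\bar j=3-j$ for $j\in\{1,2\}$. Bold letters denote sequences of length $n$, and $\avg$ is a uniform average. A conditional divergence is averaged over the conditioning variables under its first argument. We round exponential set sizes to integers without comment.

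The WTC-CCE is a memoryless channel $W(y_l,y_1,y_2|x,a_1,a_2)$. The legitimate input and output are $X$ and $Y_l$. Eavesdropper $j$ has input $A_j$ and output $Y_j$, written $X_{je}$ and $Y_{je}$ in \cite{MirPap13}. Put $A=(A_1,A_2)$ and $Y=(Y_1,Y_2)$. The channel is \emph{non-jamming} if $W(y_l|x,a)$ does not depend on $a$. It has \emph{separate links} if $Y_j=(Y_j^m,Y_j^c)$ and
\[
W(y|x,a)=\prod_{j=1}^2W(y_j^m|x)\,W(y_j^c|a_{\bar j}).
\]

\begin{defi}
A code of rate $R$ has a uniform message $M\in[1:e^{nR}]$, a randomized encoder and a decoder. If jamming is possible, the encoder and decoder also share a secret key of $o(n)$ bits, independent of $M$. A \emph{strategy} $f$ is a family of maps $a_{j,t}=f_{j,t}(y_j^{t-1})$, for $j=1,2$ and $1\le t\le n$. It may depend on the code.
\end{defi}

\begin{defi}
The secrecy capacity $\Cc_s$ is the supremum of the rates at which the error probability and $\frac1n\max_jI(M;\bY_j)$ can be made to vanish uniformly over all strategies. Secrecy is \emph{strong} if this holds without the factor $\frac1n$.
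\end{defi}

By averaging, such codes also withstand eavesdroppers who share randomness.

\begin{remark}[The cut-set secure rate]\label{rem:old}
Let $\pi$ be the law of $A$, and put
\[
\Lambda(\pi)=\min\{I(X;Y|A),\ \max_jI(X,A;Y_j)\}.
\]
The rate in \cite[Th.~1]{MirPap13} is $\sup_{p(x|a)}\inf_\pi[I(X;Y_l)-\Lambda(\pi)]$. The transmitter does not observe $A$, and the codebook there is drawn from a law $p(x)$, so we take $X$ independent of $A$. Without jamming, the rate for a given $p(x)$ is then
\begin{equation}\label{eq:old}
J-\Lambda,\qquad J=\min_\pi I(X;Y_l),\quad \Lambda=\max_\pi\Lambda(\pi).
\end{equation}
We use \eqref{eq:old} as the benchmark with jamming too, because a common $\pi$ in both terms can give an unachievable rate. For example, let $X=(X',X'')$ be two bits and let eavesdropper 2 be absent. If $A_1=0$, let $Y_l=(0,X')$ and let $Y_1$ be constant. If $A_1=1$, let $Y_l=(1,X)$ and $Y_1=X'$. For uniform $X$, the difference $I(X;Y_l)-I(X;Y|A)$ is one bit for every $\pi$. Yet $\Cc_s=0$, since $M$ must be both decodable from $\bX'$ and the short key, and hidden from an observer of $\bX'$.
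\end{remark}

We normalize the Gaussian models of \cite{MirPap13} so that all noises are independent $\Nc(0,1)$ and every input sequence has squared norm at most $n$. The general model is
\begin{equation}\label{eq:gen}
Y_l=\sqrt{S_l}X+b_1A_1+b_2A_2+Z_l,\qquad Y_j=\sqrt{S_j}X+\sqrt{c_j}A_{\bar j}+Z_j ,
\end{equation}
and the orthogonal model is
\begin{equation}\label{eq:orth}
Y_l=\sqrt{S_l}X+Z_l,\qquad Y_j^m=\sqrt{S_j}X+Z_j,\qquad Y_j^c=\sqrt{c_j}A_{\bar j}+Z_j^c .
\end{equation}
The signal-to-noise ratios (SNRs) $S_l,S_1,S_2$ are proportional to the legitimate power. Put $S=S_1+S_2$. For these models we need four known facts.
\begin{enumerate}[(F1)]
\item \emph{Talagrand's inequality} \cite{Tal96}. A law $Q$ on a Euclidean space can be coupled with the standard Gaussian law $\Gamma$ at mean squared distance at most $2D(Q\|\Gamma)$.
\item \emph{Hypercontractivity} \cite{Nel73}, in entropy form. Let $\Gamma$ be a bivariate Gaussian law with correlation $\rho$. For every law $Q$ on $\mathbb R^2$ and every $u>0$, the marginals satisfy
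\[
\tfrac1{1+u}D(Q_1\|\Gamma_1)+\tfrac u{u+\rho^2}D(Q_2\|\Gamma_2)\le D(Q\|\Gamma).
\]
\item \emph{Poisson matching} \cite[Lemma~2]{LiAna21}. Shared randomness can assign to each density a sample from that density, with the following property. Let $V$ be independent of the shared randomness, let $U$ be the sample assigned to $P(\cdot|V)$, and let $O$ be the output of a channel with input $(V,U)$. Given $(V,U,O)$, the sample assigned to $Q(\cdot|O)$ differs from $U$ with probability at most $P(U|V)/Q(U|O)$.
\item \emph{The Gaussian wiretap converse} \cite{LeuHel78}, \cite[Ch.~22]{ElgKim11}. Let $\|\bX\|^2\le n$, and let $\bY',\bY''$ be observations of $\bX$ at SNRs $S',S''$ in white Gaussian noise independent of $(M,\bX)$. Then $I(M;\bY')-I(M;\bY'')\le n[\theta(S')-\theta(S'')]^+$.
\end{enumerate}

\section{Discrete Memoryless Channel}\label{sec:dm}
Fix $p(x)$ and evaluate informations under $\pi(a)p(x)W$. Let $J$ be as in \eqref{eq:old}, and define
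\begin{align*}
B(\pi)&=I(X;Y|A),\\
T(\pi)&=I(X,A_2;Y_1|A_1)+I(X,A_1;Y_2|A_2)+I(Y_1;Y_2|X,A).
\end{align*}
Let $L=\max\{L_1,L_2\}$, where
\begin{equation}\label{eq:L}
L_j=\max\big\{I(X;Y_j,U|A):\ I(Y_{\bar j};U|Y_j,A)\le I(A_{\bar j};Y_j|A_j)\big\}.
\end{equation}
The maximum is over $\pi$ and $p(u|y,a)$. By the support lemma \cite[App.~C]{ElgKim11}, $|\mathcal Y_{\bar j}|+1$ values of $U$ suffice. This is the CF rate of \cite{CovElg79}, with a test channel that may depend on both outputs.

\begin{theorem}\label{thm:dm}
For every discrete memoryless WTC-CCE and every $p(x)$,
\begin{equation}\label{eq:main}
\Cc_s\ge\min\Big\{J-L,\ \min_{\pi:\,B(\pi)\ge J}\big[2J-T(\pi)\big]\Big\},
\end{equation}
where an empty minimum is $+\infty$. If the channel has separate links, then $\Cc_s\ge J-L$. Both bounds hold with strong secrecy. The code uses no key on a non-jamming channel, and a key of $O(\log n)$ bits otherwise.
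\end{theorem}

\begin{IEEEproof}
Let $R>0$ be below the claimed bound. Put $R_c=J-\epsilon$, $R_s=R_c-R$ and $N=e^{nR_c}$. For small $\epsilon>0$ we have $R_s\ge L+8\epsilon$. When proving \eqref{eq:main}, we may also assume that every $\pi$ satisfies
\begin{equation}\label{eq:dich}
B(\pi)\le R_c-8\epsilon\quad\text{or}\quad T(\pi)\le R_c+R_s-8\epsilon .
\end{equation}
Otherwise, letting $\epsilon\to0$ would give a limit point $\pi$ with $B(\pi)\ge J$ and $T(\pi)\ge2J-R$.

For a strategy $f$, let $P$ be the law obtained with an i.i.d.\ input:
\begin{equation}\label{eq:ref}
P(\bx,\by)=\prod_tp(x_t)W(y_t|x_t,a_t),\qquad a_{j,t}=f_{j,t}(y_j^{t-1}).
\end{equation}
The kernel $P(\by|\bx)$ is also the true channel law when a codeword $\bx$ is sent. Write $\imath(\bx;v)=\log[P(v|\bx)/P(v)]$, and write $p(\cdot|\cdot)$ for conditional laws derived from $p(x)W(y|x,a)$. A quantity is \emph{negligible} if it is at most $e^{-cn}$ for some $c>0$ and all large $n$, uniformly in $f$.

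Let $\Gc$ be the set of $(\bx,\ba)$ whose joint type is within a small $\eta>0$ of the product of $p$ and the type of $\ba$. Azuma's inequality shows that, outside an event of negligible $P$-probability, the joint type of $(\bA,\bX,\bY)$ is as close as we wish to $\pi(a)p(x,y|a)$, where $\pi$ is the type of $\bA$. In particular, $P(\Gc^c)$ is negligible.

\textit{Codebook generation:} Draw $N$ codewords $\bx(m,s)$, $m\in[1:e^{nR}]$, $s\in[1:e^{nR_s}]$, with all symbols i.i.d.\ from $p$. We show below that there is a negligible $\Delta_n$ such that, with probability tending to one,
\begin{equation}\label{eq:star}
\avg_{m,s}P\big(\bY_j\in D_m,\ (\bX,\bA)\in\Gc\,\big|\,\bX=\bx(m,s)\big)\ \ge\ \avg_mP(\bY_j\in D_m)-\Delta_n
\end{equation}
holds \emph{simultaneously} for all $f$, both $j$, and all families of sets $D_m\subseteq\mathcal Y_j^n$.

\textit{Encoding:} Without jamming, send $\bx(m,s)$ with $s$ uniform. With jamming, take a field $\mathbb F$ of characteristic two with $n^3\le|\mathbb F|<2n^3$, and write $s=(s',s'')$ with $s''\in\mathbb F$. The key $(\kappa_0,\kappa_1)$ is uniform on $\mathbb F^2$. Choose $s'$ uniformly and set $s''=\kappa_0+\sum_{i\ge1}z_i\kappa_1^i$, where the $z_i$ are the $O(n)$ bits of $(m,s')$. Then $(m,s)$ is again uniform, and it is independent of $\kappa_1$.

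\textit{Decoding:} Without jamming, $R_c<I(X;Y_l)$ and the usual decoder succeeds. With jamming, list the codewords whose empirical mutual information with $\by_l$ is at least $J-\epsilon/2$. By the method of types, for fixed $\by_l$ the expected list size is at most $e^{-n\epsilon/3}$. The list therefore has $n$ or more entries with probability at most $e^{-n^2\epsilon/3}$. So, with probability tending to one, every $\by_l$ has a list shorter than $n$.

Taking $D_m=\mathcal Y_j^n$ in \eqref{eq:star} shows that $(\bX,\bA)\in\Gc$ with high probability under the code. By Azuma's inequality, the joint type of $(\bA,\bX,\bY_l)$ is then close to $\pi(a)p(x)W(y_l|x,a)$ for some $\pi$. For small $\eta$, the transmitted codeword is thus listed. The decoder outputs the entry that satisfies the key equation. Given $(m,s,\by_l)$, the element $\kappa_1$ is uniform, and a wrong entry passes only if $\kappa_1$ is a root of a nonzero polynomial of degree $O(n)$. This adds $O(1/n)$ to the error probability.

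\textit{Analysis of the leakage:} In \eqref{eq:star}, let $D_m$ be the set on which $P(\by_j)$ exceeds the probability of $\by_j$ given $M=m$ under the code. The total variation distance between these two laws is then at most $\Delta_n$ on average over $m$. So the law of $(M,\bY_j)$ is within $2\Delta_n$ of the product of its marginals. Continuity of entropy gives $I(M;\bY_j)\le2\Delta_nnR+h_2(2\Delta_n)$, where $h_2$ is the binary entropy. This is negligible. It remains to prove \eqref{eq:star}, which we do for $j=1$ in four steps.

\textit{Step 1: Leakage of an i.i.d.\ input.} We claim that, for every $\epsilon>0$,
\begin{equation}\label{eq:spec}
P\big(\imath(\bX;\bY_j)>n(L_j+\epsilon)\big)\ \text{ is negligible},\qquad j=1,2 .
\end{equation}
Suppose this fails for $j=1$. Along a sequence of blocklengths and strategies, the event in \eqref{eq:spec} then has probability $e^{-n\delta}$ with $\delta\to0$. Let $\tP$ be $P$ conditioned on this event, so that $\log(\tP/P)=n\delta$ on its support. Choose $t$ uniformly, let $X,Y,A$ be the variables at time $t$, and put
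\[
U=(t,X^{t-1},Y_2^{t-1},Y_1^n).
\]
Note that $U$ determines $A$ and $Y_1$. For every kernel $q(y_1|a_1)$,
\begin{align}
D\big(\tP_{XY|A}\,\|\,p(x,y|a)\big)&\le\delta,\label{eq:a}\\
D\big(\tP_{X|UY_2}\,\|\,p(x|y,a)\big)&\le\delta,\label{eq:b}\\
D\big(\tP_{Y_2|U}\,\|\,p(y_2|y_1,a)\big)&\le\delta+\tE\log\frac{p(Y_1|A)}{q(Y_1|A_1)},\label{eq:c}\\
D\big(\tP_{X|U}\,\|\,p(x)\big)&\ge L_1+\epsilon.\label{eq:d}
\end{align}
For \eqref{eq:a}, expand $D(\tP\|P)=n\delta$ in time and use convexity. For \eqref{eq:b}, do the same with $D(\tP_{\bX|\bY}\|P_{\bX|\bY})\le n\delta$, noting that $P(\bx|\by)=\prod_tp(x_t|y_t,a_t)$. By the chain rule, $n$ times the left side of \eqref{eq:c} is at most
\[
\tE\log\frac{\tP(\bX,\bY_2|\bY_1)}{\prod_tp(X_t,Y_{2,t}|Y_{1,t},A_t)}
=n\delta+\tE\log\frac{\prod_tp(Y_{1,t}|A_t)}{\tP(\bY_1)} .
\]
By causality, $\prod_tq(y_{1,t}|a_{1,t})$ is a probability law on $\by_1$. Substituting it for $\tP(\by_1)$ cannot decrease the last term, which proves \eqref{eq:c}. Finally, \eqref{eq:d} follows from
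\[
n(L_1+\epsilon)\le\tE\log\frac{P(\bX|\bY_1)}{P(\bX)}\le\tE\log\frac{\tP(\bX|\bY_1)}{P(\bX)}\le nD\big(\tP_{X|U}\|p(x)\big).
\]

Now take $q=\tP_{Y_1|A_1}$. Under $\tP$, the four inequalities give
\[
I(X;U|Y,A)\le\delta,\qquad I(Y_2;U|Y_1,A)\le I(A_2;Y_1|A_1)+\delta,\qquad I(X;Y_1,U|A)\ge L_1+\epsilon-\delta .
\]
The support lemma bounds the alphabet of $U$ independently of $n$, while preserving these informations and the law of $(A,X,Y)$. Pass to a limit point. By \eqref{eq:a} and the first inequality, it has the form $\pi(a)p(x)W(y|x,a)p(u|y,a)$. It is feasible in \eqref{eq:L} and has value at least $L_1+\epsilon$, a contradiction. Observe that this argument also allows $A_2$ to depend on the past of both outputs.

\textit{Step 2: Sampling a strategy.} A \emph{split} divides the coordinates of $\by$ into groups $(v_0,v_1,v_2)$, possibly empty, such that $(v_0,v_i)$ contains $\by_i$ for $i=1,2$. Thus $(v_0,v_i)$ determines $\ba_i$. Put
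\[
Q(\by)=P(v_0)P(v_1|v_0)P(v_2|v_0),\qquad r(\bx,\by)=P(\by|\bx)/Q(\by).
\]
An \emph{array} of size $(K_0,K_1,K_2)$ has $K_0$ independent \emph{centers} drawn from $P(v_0)$. Around each center, it has $K_i$ independent \emph{satellites} drawn from $P(v_i|v_0)$, for $i=1,2$. Let $\langle\phi\rangle$ be the average of a function $\phi$ over the resulting $K_0K_1K_2$ triples. We say that $(\bx,\by)$ \emph{fits} the array if
\[
\max\Big\{\frac{e^{\imath(\bx;v_0)}}{K_0},\ \frac{e^{\imath(\bx;v_0,v_1)}}{K_0K_1},\ \frac{e^{\imath(\bx;v_0,v_2)}}{K_0K_2},\ \frac{r(\bx,\by)}{K_0K_1K_2}\Big\}\le e^{-n\epsilon}.
\]
Fix $\bx$ and let $0\le\phi\le r(\bx,\cdot)$. Then $\E\langle\phi\rangle=\E_Q\phi\le1$. Moreover, $\phi_0=\E_Q[\phi|v_0]$ is at most $e^{\imath(\bx;v_0)}$, and $\phi_i=\E_Q[\phi|v_0,v_i]$ is at most $e^{\imath(\bx;v_0,v_i)}$. Suppose $\phi$ vanishes on pairs that do not fit. Grouping pairs of triples by the samples they share gives
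\begin{equation}\label{eq:var}
\operatorname{Var}\langle\phi\rangle\le\frac{\E_Q\phi_0^2}{K_0}+\frac{\E_Q\phi_1^2}{K_0K_1}+\frac{\E_Q\phi_2^2}{K_0K_2}+\frac{\E_Q\phi^2}{K_0K_1K_2}\le4e^{-n\epsilon}.
\end{equation}

Each sample gets a \emph{record} of at most $n^3$ bits. A center records $v_0$ and $\log P(v_0)$. A satellite records $v_i$, $\ba_i$ and $\log P(v_i|v_0)$. The logarithms are rounded up to multiples of $e^{-n}$, and a record is void if its logarithm is below $-n^2$. Define $\hat r$ as $\one_\Gc(\bx,\ba)\prod_tW(y_t|x_t,a_t)$ divided by the three rounded probabilities, and as zero if a record is void. Then $\hat r$ can be computed from $\bx$ and the three records, \emph{without knowing $f$}. Void records have negligible $P$-probability, so
\begin{equation}\label{eq:round}
0\le\hat r\le r\,\one_\Gc,\qquad \E_P[1-\hat r/r]\ \text{ is negligible}.
\end{equation}

\textit{Step 3: Choosing the arrays.} We construct $O(n)$ independent arrays, whose splits and sizes do not depend on $f$. Each has a \emph{selector} $\chi\in\{0,1\}$, and the following hold.
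\begin{enumerate}[(i)]
\item The selectors are indicators of disjoint events. On each triple of an array, its selector can be computed from $\bx$ and the records stored with that array.
\item Outside an event of negligible $P$-probability, one array is selected and $(\bx,\by)$ fits it.
\item Each array has $K_0K_1=O(e^{n(R_s-\epsilon)})$ and stores $O(nNe^{-n\epsilon})$ records.
\end{enumerate}

\emph{General channels.} We use two arrays. The first is selected if the type $\pi$ of $\ba$ satisfies $B(\pi)\le R_c-8\epsilon$, and the second is selected otherwise:
\[
\begin{array}{c|ccc}
(v_0,v_1,v_2)&K_0&K_1&K_2\\\hline
(\by_1,\emptyset,\by_2)&e^{n(R_s-\epsilon)}&1&e^{nR}\\
(\emptyset,\by_1,\by_2)&e^{n\epsilon}&e^{n(R_s-2\epsilon)}&e^{n(R_c-2\epsilon)}
\end{array}
\]
Only (ii) needs proof, and we ignore negligible events. By \eqref{eq:spec}, $\imath(\bx;\by_j)\le n(R_s-2\epsilon)$ for both $j$. For the first split, $P(\by)=\prod_tp(y_t|a_t)$, so the estimate on the joint type gives $\log r=\imath(\bx;\by)\le n(B(\pi)+\epsilon)$. The pair therefore fits the first array when that array is selected.

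For the second split, fix a kernel $q$. We have $P(\by_j)\ge e^{-n\epsilon/2}\prod_tq(y_{j,t}|a_{j,t})$ except with probability at most $e^{-n\epsilon/2}$. A union bound over the polynomially many conditional types lets us take $q$ to be the conditional type of $\by_j$ given $\ba_j$. Hence
\[
\tfrac1n\log r\le H(Y_1|A_1)+H(Y_2|A_2)-H(Y|X,A)+2\epsilon=T(\pi)+2\epsilon .
\]
By \eqref{eq:dich}, the pair fits the second array when that array is selected.

\emph{Separate links.} Use the split $v_0=(\by_1^c,\by_2^c)$, $v_i=\by_i^m$, and write $\imath_0=\imath(\bx;v_0)$. The kernel $P(\by|\bx)$ is a function of $(\bx,v_0,v_1)$ times a function of $(\bx,v_0,v_2)$. So $v_1$ and $v_2$ are independent given $(\bx,v_0)$, and
\begin{equation}\label{eq:fact}
\log r=\imath(\bx;v_0,v_1)+\imath(\bx;v_0,v_2)-\imath_0 .
\end{equation}
In \eqref{eq:L}, $A$ and the link outputs are independent of $(X,Y_1^m,Y_2^m)$ and can be absorbed into $U$. Thus $L_j$ is the maximum of $I(X;Y_j^m,U)$ over $p(u|y_1^m,y_2^m)$, subject to $I(Y_{\bar j}^m;U|Y_j^m)$ being at most the capacity of the link into $j$. The same formula results if eavesdropper $j$ sees both link outputs. Step 1 therefore bounds $\imath(\bx;v_0,v_j)$ by $n(L+\epsilon/2)$. Also, $e^{-\imath_0}$ and $e^{\imath_0-\imath(\bx;v_0,v_1)}$ have mean at most one. Put $\lambda=n(L+\epsilon)$. By Markov's inequality, outside a negligible event,
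\begin{equation}\label{eq:typ}
-n\epsilon\le\imath_0\le\lambda,\qquad \imath(\bx;v_0,v_j)\le\lambda\quad(j=1,2).
\end{equation}

For each integer \emph{level} $k\in[-n\epsilon-3,\lambda]$, take an array with
\[
K_0=e^{k+3n\epsilon},\qquad K_1=K_2=K(k):=e^{\lambda-k+2n\epsilon}.
\]
By \eqref{eq:fact}, a pair satisfying \eqref{eq:typ} fits this array if $|k-\imath_0|\le n\epsilon$. The records do not determine $\imath_0$, so we estimate it. Attach to every center a \emph{pilot}, which consists, for every level $k$, of $K(k)$ fresh satellites of each kind. Let $z_k$ be the average of $\hat r$ over the $K(k)^2$ pilot pairs of level $k$. Select the largest $k$ with $z_k\ge e^k$, if there is one.

We regard the pilot as part of the center, under both $P$ and $Q$. It is generated from $v_0$ alone, so $r$ and the information densities are unchanged, and \eqref{eq:var} still applies. The selector of level $k$ needs only the pilot levels $k'\ge k$. Storing them takes $O(nK(k))$ records per center. Since $K_0K(k)=e^{n(L+6\epsilon)}$, properties (i) and (iii) hold.

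For (ii), condition on $(\bx,v_0)$ with $-n\epsilon\le\imath_0\le\lambda$. As $\E z_k\le e^{\imath_0}$, a level above $\imath_0+n\epsilon$ is selected with probability at most $2e^{-n\epsilon}$. Now let $k=\lfloor\imath_0\rfloor-2$ and $\phi=\hat r\,\one\{\max_j\imath(\bx;v_0,v_j)\le\lambda\}$. By \eqref{eq:round}, \eqref{eq:typ} and Markov's inequality, outside a negligible set of $(\bx,v_0)$,
\[
\mu:=\E_Q[\phi|v_0]=e^{\imath_0}\,\E_P[\phi/r\,|\,\bx,v_0]\ge e^{\imath_0}/2\ge2e^k .
\]
The level-$k$ pilot average of $\phi$ is at most $z_k$. It has mean $\mu$ and, as in \eqref{eq:var}, variance at most
\[
\mu\Big(\frac{2e^\lambda}{K(k)}+\frac{e^{2\lambda-\imath_0}}{K(k)^2}\Big)\le3\mu e^{k-2n\epsilon}.
\]
By Chebyshev's inequality, $z_k<e^k$ has probability at most $6e^{-2n\epsilon}$. So, outside a negligible event, a level in $[\imath_0-3,\imath_0+n\epsilon]$ is selected. This proves (ii).

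\textit{Step 4: The union bound.} Given $f$ and $(D_m)$, draw the arrays and define
\[
h(m,\bx)=\min\Big\{1,\ \sum_{\text{arrays}}\big\langle\chi\,\hat r\,\one\{\by_1\in D_m\}\big\rangle\Big\}.
\]
By (i) and \eqref{eq:round}, the expectation over the arrays satisfies, for \emph{every} $m$ and $\bx$,
\begin{equation}\label{eq:sound}
\E h(m,\bx)\le P\big(\bY_1\in D_m,\ (\bX,\bA)\in\Gc\,\big|\,\bX=\bx\big).
\end{equation}
For a lower bound, let $\Sigma_m$ be the sum in the definition of $h$, keeping only the triples that fit their array. Let $\Sigma$ be the same sum without the factor $\one\{\by_1\in D_m\}$. Then $h\ge\Sigma_m-(\Sigma-1)^+$. For each $\bx$ we have $\E\Sigma\le1$ by (i), and $\operatorname{Var}\Sigma=O(ne^{-n\epsilon})$ by \eqref{eq:var}. So $\E(\Sigma-1)^+$ is negligible. By (ii) and \eqref{eq:round}, the mean of $\Sigma_m$ over the arrays and an independent i.i.d.\ input $\bX$ is $P(\bY_1\in D_m)$, up to a negligible error. Therefore
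\begin{equation}\label{eq:complete}
\E\,\E_{\bX}h(m,\bX)\ge P(\bY_1\in D_m)-\Delta_n',
\end{equation}
where $\Delta'_n$ is negligible and does not depend on $f$ or $(D_m)$.

The function $h$ is determined by the stored records together with, for each satellite $v_1$ outside the pilots, the $e^{nR}$ bits $\one\{\by_1\in D_m\}$. By (iii), this is $O(n^5Ne^{-n\epsilon})$ bits. So $h$ belongs to a class $\Hc$ of $[0,1]$-valued functions with $\log|\Hc|\le Ne^{-n\epsilon/2}$ for large $n$. This class does not depend on $f$, $(D_m)$ or the codebook. By Hoeffding's inequality and a union bound, with probability at least $1-\exp(-Ne^{-n\epsilon/2})$ the codebook satisfies
\[
\avg_{m,s}h(m,\bx(m,s))\ge\avg_m\E_{\bX}h(m,\bX)-e^{-n\epsilon/4}\qquad\text{for all }h\in\Hc .
\]
Fix such a codebook, and then any $f$ and $(D_m)$. Averaging this inequality over the arrays and using \eqref{eq:sound} and \eqref{eq:complete} proves \eqref{eq:star}.
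\end{IEEEproof}

\begin{remark}[Comparison with \eqref{eq:old}]\label{rem:compare}
Let $(j,\pi,U)$ attain $L$, and put $C=I(A_{\bar j};Y_j|A_j)$. Then
\begin{align*}
B(\pi)-L&=I(X;Y_{\bar j}|U,Y_j,A),\\
I(X,A;Y_j)-L&\ge C-I(X;U|Y_j,A)\ge I(Y_{\bar j};U|X,Y_j,A).
\end{align*}
Hence $L\le\Lambda$ always. Suppose that $p(x)W(y|x,a)>0$ everywhere, that for each $(y_j,a)$ distinct values of $y_{\bar j}$ give distinct posteriors of $X$, and that $0<C<H(Y_{\bar j}|Y_j,A)$. Then $L<\Lambda$. Indeed, the first line vanishes only if $(U,Y_j,A)$ determines $Y_{\bar j}$, which the constraint in \eqref{eq:L} forbids. If the last term of the second line vanishes, positivity makes $p(u|y,a)$ independent of $y_{\bar j}$, and the middle term is then $C>0$.

Now let $J>\Lambda$ and let the noises be independent, that is, $W(y|x,a)=\prod_jW(y_j|x,a)$. Any $\pi$ with $B(\pi)\ge J$ has $\max_jI(X,A;Y_j)\le\Lambda$, and so $T(\pi)\le2\Lambda$. Thus \eqref{eq:main} is at least
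\begin{equation}\label{eq:gain}
\min\{J-L,\ 2(J-\Lambda)\}.
\end{equation}
This is at least $J-\Lambda$, and is larger when $L<\Lambda$. With dependent noises, \eqref{eq:main} equals $J-L\ge J-\Lambda$ if $J>\max_\pi B(\pi)$. For the remaining channels with dependent noises, \eqref{eq:main} may be below \eqref{eq:old}, and we claim no improvement.
\end{remark}

\section{Gaussian Channel}\label{sec:gauss}
Define
\[
F_j(\gamma)=\theta(S_j)+\theta(\gamma)-\theta\Big(\frac{\gamma(1+S_j)}{1+S}\Big).
\]
This is the Gaussian CF rate at eavesdropper $j$ over a link of capacity $\theta(\gamma)$. We begin with the orthogonal model.

\begin{theorem}\label{thm:orth}
For all parameters, the secrecy capacity of the orthogonal Gaussian WTC-CCE \eqref{eq:orth} is
\[
\Cc_s=\Big[\theta(S_l)-\max_jF_j(c_j)\Big]^+ .
\]
It is achieved with strong secrecy and without a key.
\end{theorem}

\begin{IEEEproof}
We write the proof so that it also serves for \eqref{eq:gen}. Let $\nu(w)$ be the power of the disturbance on the link into eavesdropper 1 when $X$ has power $w$. Thus $\nu(w)=1$ in \eqref{eq:orth} and $\nu(w)=1+S_1w$ in \eqref{eq:gen}. Put $\gamma=c_1/\nu(1)$.

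\textit{Achievability:} We follow the proof of Theorem~\ref{thm:dm} for separate links, with $p=\Nc(0,1)$. By continuity of the rate, we may allow the transmitter power $1+\eta$. Let $\Gc$ be the set on which $|\|\bx\|^2-n|\le n\eta$ and $|\bx\cdot\ba_j|\le n\eta$ for both $j$. Under $P$, the inner product $\bX\cdot\bA_j$ is a sum of conditionally Gaussian martingale increments of total variance at most $n$. So $P(\Gc^c)$ is negligible for every $\eta>0$. Codewords of excessive power are replaced by zero. They form a vanishing fraction of the codebook and contribute nothing to the left side of \eqref{eq:star}. Two parts of the proof used finite alphabets, and we now replace them.

\emph{Records.} Declare a record void also if its sample has norm above $n$. The probability of a void record is negligible, because samples of norm at most $n$ and density below $e^{-n^2}$ have mass at most $(2n)^{2n}e^{-n^2}$. The densities $P(v_0)$ and $P(v_0,v_i)$ are at most one, so the logarithms that are used lie in $[-n^2,n^2]$. Round all coordinates of the samples and actions to multiples of $e^{-n}$. For $\|\bx\|^2\le(1+\eta)n$, this changes $\log\prod_tW(y_t|x_t,a_t)$ by $O(n^2e^{-n})$. Multiply $\hat r$ by $1-e^{-n/2}$, and test the inner products with the rounded actions against $n\eta/2$. Then \eqref{eq:round} holds, and records still have at most $n^3$ bits.

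\emph{The end of Step 1.} We show that \eqref{eq:a}--\eqref{eq:d} are contradictory when $L_1=F_1(\gamma)$. In the orthogonal model we apply them with outputs $(Y_1^m,Y_1^c,Y_2^c)$ and $Y_2^m$ in the roles of $Y_1$ and $Y_2$, as Step 3 requires.

By \eqref{eq:a} and (F1), $X$ and the noises are within mean squared distance $2\delta$ of standard Gaussians independent of each other and of $A$. Also $\tE A_j^2\le1$. So all the second moments below are within $o(1)$ of their values under $\tP_A(a)p(x,y|a)$. In $p(y_1|a)$, the coordinate that carries $a_2$ has law $\Nc(\sqrt{c_1}a_2,\nu(1))$. Define $q$ by replacing this factor with $\Nc(0,\nu(1)+c_1)$. The right side of \eqref{eq:c} is then at most $\theta(\gamma)+o(1)$.

Let $\hat X_1$ and $\hat X$ be the means of $p(x|Y_1,A)$ and $p(x|Y,A)$. The variances of these laws are $d_1=1/(1+S_1)$ and $d=1/(1+S)$. Put
\[
\xi=X-\hat X_1,\qquad\zeta=\hat X-\hat X_1,\qquad\tau=(d_1-d)/(1+\gamma).
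\]
Then $\tE\xi^2\to d_1$ and $\tE\zeta^2\to d_1-d$. We claim that the differential entropy under $\tP$ satisfies
\begin{equation}\label{eq:epi}
h(X|U)=h(\xi|U)\ge\tfrac12\log\big(2\pi e(\tau+d)\big)-o(1).
\end{equation}
If $S_2=0$, then $\tau=0$ and this follows directly from \eqref{eq:b}. Otherwise, \eqref{eq:c} gives $D(\tP_{\zeta|U}\|\Nc(0,d_1-d))\le\theta(\gamma)+o(1)$. That is, $h(\zeta|U)\ge\frac12\log(2\pi e\tau)-o(1)$, and hence
\[
D_\zeta:=D\big(\tP_{\zeta|U}\|\Nc(0,\tau)\big)\le\frac{d_1-d-\tau}{2\tau}+o(1).
\]
By \eqref{eq:b}, $D(\tP_{\xi|\zeta U}\|\Nc(\zeta,d))\le\delta$. Let $\Gamma$ be the law with $\zeta\sim\Nc(0,\tau)$ and, given $\zeta$, $\xi\sim\Nc(\zeta,d)$. It has $\rho^2=\tau/(\tau+d)$. Applying (F2) for each value of $U$ and averaging gives
\[
D\big(\tP_{\xi|U}\|\Nc(0,\tau+d)\big)\le(1+u)\Big(\frac{\rho^2}{u+\rho^2}D_\zeta+\delta\Big).
\]
Let $n\to\infty$ and then $u\to\infty$. The upper limit of the left side is at most $\frac{d_1-d-\tau}{2(\tau+d)}$. Since $\tE\xi^2\to d_1$, this is \eqref{eq:epi}. It follows that
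\[
D\big(\tP_{X|U}\|p(x)\big)\le-\tfrac12\log(\tau+d)+o(1)=F_1(\gamma)+o(1),
\]
which contradicts \eqref{eq:d}. The rest of the proof of Theorem~\ref{thm:dm} is unchanged.

\textit{Converse:} Let $R>0$ be achievable. Suppose that $M$ can be decoded from $o(n)$ key bits and an observation $\bY'$ of $\bX$ in white Gaussian noise at SNR $S'$. In the orthogonal model this holds with $S'=S_l$. We prove that
\begin{equation}\label{eq:conv}
R\le[\theta(S')-F_1(\gamma)]^+ .
\end{equation}
If $c_1=0$, this follows from (F4). Otherwise, we build a CF attack that works against an arbitrary code. Put $g(w)=(1+Sw)/(1+S_1w)$, and fix $\sigma^2>g(1)/\gamma$, an integer $\ell\ge2$ and a small $\epsilon>0$.

Divide time into $\ell$ blocks of length $n'=\lfloor n/\ell\rfloor$. Let $w_i$ be the power of $\bX$ in block $i$, rounded up to a multiple of $\epsilon$. For large $n$, $\sum_iw_i\le\ell(1+2\epsilon)$, so the vector $(w_i)$ takes boundedly many values. Along a subsequence, one fixed value has probability bounded away from zero. We design the attack for that value and condition on the event $E$ that it occurs. Given $E$, the message has entropy $nR-O(1)$ and the error probability vanishes. The leakage is still $o(n)$, since $\Pr(E)I(M;O|E)\le I(M;O)+\log2$ for any observation $O$. Fano's inequality gives $I(M;\bY'|E)\ge nR-o(n)$.

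Eavesdropper 1 stays silent. Let $\bar Y_j(i)$ be block $i$ of $\sqrt{S_j}\bX+\mathbf Z_j$. After block $i<\ell$, eavesdropper 2 uses (F3), with fresh shared randomness, to draw
\[
(U_i,G_i)\sim\Nc(\bar Y_2(i),\sigma^2I)\times\Nc(0,\alpha_iI),\qquad\alpha_i=(1+\epsilon)\,\nu(w_{i+1})\,g(w_i)/\sigma^2 .
\]
It sends $G_i/\sqrt{c_1}$ in block $i+1$. The functions $\nu$ and $g$ are nondecreasing, and $\nu g$ is concave in both models. The rearrangement and Jensen inequalities give
\[
\sum_{i<\ell}\nu(w_{i+1})g(w_i)\le\sum_{i\le\ell}\nu(w_i)g(w_i)\le\ell\,\nu(1+2\epsilon)\,g(1+2\epsilon).
\]
So $\sum_i\alpha_i<\ell c_1$ for small $\epsilon$, and the power constraint is met with probability tending to one. Eavesdropper 2 falls silent if it would be violated.

Eavesdropper 1 knows $\bar Y_1(1)$. Suppose it knows $\bar Y_1(i)$. In block $i+1$ it receives $O_i$, the sum of $G_i$ and an independent disturbance of empirical power at most $\nu(w_{i+1})+o(1)$. It takes the sample assigned to
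\[
\Nc\big(\psi_i\bar Y_1(i),(g(w_i)+\sigma^2)I\big)\times\Nc\big(\beta_iO_i,\beta_i\nu(w_{i+1})I\big),
\]
where $\psi_i=\sqrt{S_1S_2}\,w_i/(1+S_1w_i)$ and $\beta_i=\alpha_i/(\alpha_i+\nu(w_{i+1}))$. For every input consistent with $E$, the law of large numbers gives, in probability,
\[
\tfrac1{n'}\|U_i-\psi_i\bar Y_1(i)\|^2\le g(w_i)+\sigma^2+o(1),\qquad\tfrac1{n'}\|G_i-\beta_iO_i\|^2\le\beta_i\nu(w_{i+1})+o(1).
\]
The logarithm of the ratio in (F3), divided by $n'$, is therefore at most
\[
\theta\big(g(w_i)/\sigma^2\big)-\theta\big(\alpha_i/\nu(w_{i+1})\big)+o(1),
\]
which has a negative limit. So eavesdropper 1 recovers $(U_i,G_i)$ with probability tending to one. It then knows $\bar Y_1(i+1)$, in the general model by subtracting $G_i$.

By induction, it recovers $V=(\bar Y_1(i),U_i)_{i<\ell}$ with probability tending to one. Since $H(M|E)\le nR$, this implies $I(M;V|E)=o(n)$. Now $V$ is equivalent to a Gaussian observation of the first $\ell-1$ blocks at SNR $S''=S_1+S_2/(1+\sigma^2)$. At most $2n/\ell$ symbols remain, of total energy at most $n$. Observing them at the same SNR adds at most $\frac{2n}\ell\theta(\ell S''/2)$ to the information. By (F4),
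\[
R\le[\theta(S')-\theta(S'')]^++\tfrac2\ell\,\theta(\ell S''/2).
\]
Let $\ell\to\infty$ and $\sigma^2\downarrow g(1)/\gamma$. Then $\theta(S'')\to F_1(\gamma)$, which proves \eqref{eq:conv}. Exchanging the eavesdroppers completes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:orth}
The leakage term in \cite[Th.~2]{MirPap13} is $\min\{\theta(S),\max_j[\theta(S_j)+\theta(c_j)]\}$. When $S_{\bar j}$ and $\gamma$ are positive, $F_j(\gamma)$ is strictly below both $\theta(S)$ and $\theta(S_j)+\theta(\gamma)$. So, if all gains are nonzero, that rate is strictly below capacity whenever the capacity is positive. The value $F_j(0)=\theta(S_j)$ corresponds to no collusion, and the limit $F_j(\infty)=\theta(S)$ to perfect collusion.
\end{remark}

For the general model, put $b=|b_1|+|b_2|$ and
\[
J=\theta\Big(\frac{S_l}{1+b^2}\Big),\qquad
L=\max_j\theta\Big(S_j+\frac{S_{\bar j}\,c_j}{1+S+c_j}\Big),\qquad
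T=\theta(S_1+c_1)+\theta(S_2+c_2).
\]

\begin{theorem}\label{thm:gen}
The general Gaussian WTC-CCE \eqref{eq:gen} satisfies
\[
\min\{J-L,\ 2J-T\}\le\Cc_s\le[J-L]^+ .
\]
Moreover, $\Cc_s=[J-L]^+$ if $J>\theta(S)$, or $J+L\ge T$, or $J\le L$. With all other parameters fixed, one of these conditions holds for every sufficiently large legitimate power. The rates are achieved with strong secrecy, using no key if $b=0$ and $O(\log n)$ key bits otherwise.
\end{theorem}

\begin{IEEEproof}
Direct calculation gives $L=\max_jF_j(c_j/(1+S_j))$.

\textit{Achievability:} The rate to be achieved is $J-L$ if $J>\theta(S)$, and $\min\{J-L,2J-T\}$ otherwise. It is lower semicontinuous in the power, so we may again allow power $1+\eta$. The preceding proof supplies \eqref{eq:spec} and \eqref{eq:round}. In Step 3 we use just one of the two arrays for general channels, with $\chi=1$.

If $J>\theta(S)$, use the first. Here $\imath(\bX;\bY)$ is a sum of i.i.d.\ terms of mean $\theta(S)$, because subtracting the actions from $\bY$ leaves $\sqrt{S_j}\bX+\mathbf Z_j$, $j=1,2$. Chernoff's bound gives (ii). Otherwise use the second array, and bound $P(\by_j)$ as in Step 3 with $q=\Nc(0,1+S_j+c_j)$. Outside a negligible event, $\|\bY_j\|^2/n$ exceeds $1+S_j+c_j$ by an arbitrarily small amount at most, and $\|\mathbf Z_j\|^2/n$ is arbitrarily close to one. Hence $\log r\le n(T+2\epsilon)$, which gives (ii). Step 4 now yields \eqref{eq:star} and strong secrecy.

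If $b=0$, the usual decoder succeeds. If $b>0$, list the codewords whose normalized inner product with $\by_l$ is at least $\rho>0$, where $-\frac12\log(1-\rho^2)=J-\epsilon/2$. By \eqref{eq:star}, $(\bX,\bA)\in\Gc$ with high probability. Also $\|b_1\bA_1+b_2\bA_2\|^2\le nb^2$, and the inner products of $\mathbf Z_l$ with $\bX,\bA_1,\bA_2$ are $o(n)$ in probability. The transmitted codeword thus has normalized inner product at least $\sqrt{S_l/(S_l+1+b^2)}-O(\eta)$, and it is listed for small $\eta$.

There is a family of $e^{O(n)}$ slightly larger spherical caps such that every decoding cap lies in one of them, and each contains a random codeword's direction with probability at most $e^{-n(J-2\epsilon/3)}$. The bounds on the list size and on the hash error in the proof of Theorem~\ref{thm:dm} then apply.

\textit{Converse:} Let the eavesdroppers send a common i.i.d.\ $\Nc(0,1-\epsilon)$ sequence, multiplied by the signs of $b_1$ and $b_2$. This meets their power constraints with probability tending to one. A reliable code is therefore decodable at SNR $S'=S_l/(1+(1-\epsilon)b^2)$. Apply \eqref{eq:conv} for each eavesdropper and let $\epsilon\to0$.

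\textit{Large power:} Assume $S_1\ge S_2$ and put $S_0=S_l/(1+b^2)$. If $S_0\le S_1$, then $J\le L$. If $S_0>S_1=0$, then $J>\theta(S)$. Otherwise $S_0S_1>S_1S_2$, so for large power
\[
(1+S_0)(1+S_1)\ge(1+S_1+c_1)(1+S_2+c_2),
\]
which implies $J+L\ge T$.
\end{IEEEproof}

\begin{remark}
The rate in \cite[Th.~3]{MirPap13} is a minimum over input correlations. Taking $X$ uncorrelated with $A$, and $A_1,A_2$ coherent, shows that it is at most $J-\Lambda$, where $\Lambda=\min\{\theta(S),\max_j\theta(S_j+c_j)\}$. If $J>\Lambda$, Theorem~\ref{thm:gen} achieves at least \eqref{eq:gain}. This is strictly larger than $J-\Lambda$ when all $S_j$ and $c_j$ are positive.
\end{remark}

Table~\ref{tab} gives an example without jamming, in which both theorems determine the capacity. The non-colluding rate is $0.500$ bit and the perfect-collusion rate is $0.208$ bit. At $c_j=0.6$, the cut-set argument treats orthogonal collusion as perfect, while the capacity is nearly twice the perfect-collusion rate.

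\begin{table}[h]
\centering
\caption{Rates in bits for $S_l=3$, $S_1=S_2=1$, $b=0$}\label{tab}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{Orthogonal}&\multicolumn{2}{c}{General}\\
$c_1=c_2$&Cut-set secure rate&Capacity&Cut-set secure rate&Capacity\\\hline
0.1&0.431&0.478&0.465&0.488\\
0.6&0.208&0.404&0.311&0.442
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
Under the conditions of Theorem~\ref{thm:dm}, randomization at a CF rate protects a random wiretap code against every interactive collusion strategy, including those designed for that code. This rate is optimal for the orthogonal Gaussian model, and for the general Gaussian model in the region of Theorem~\ref{thm:gen}, given a short key when there is jamming. We do not know whether the second term in \eqref{eq:main} can always be removed. In the general Gaussian model, the capacity remains open when $L<J\le\theta(S)$ and $J+L<T$. We have not treated jamming without a key.

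\end{document}
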